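# Perfect Learning in Finite Time: Which Bandlimited Targets Can Be Learned Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang (2019) calls supervised learning *perfect* when a model fitted to a finite training set has zero expected risk, and argues that bandlimited targets approach this ideal as the training set grows. We ask when the ideal is actually reached. Targets and models are the functions on $\mathbb R^K$ with bandwidth at most $B$ and amplitude at most $H$. This class is infinite-dimensional, yet for some targets finitely many random samples force every fitting model to have zero risk. For $K\ge2$, we prove that this happens under every centred Gaussian input distribution if and only if the target is a spherical wave $F(\|x-a\|)$ for which $F'^2/(H^2-F^2)$ is a rational function equal to $B^2$ at infinity. Plane waves, by contrast, are almost surely never determined by inputs drawn from a density. For $K=1$ we find the exact moment at which learning becomes perfect. It obeys a birthday law, and its order is the square root of the Nyquist count.

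## 1. Introduction

Sampling theory recovers a bandlimited function exactly from infinitely many values. For finitely many values it offers stability estimates and error bounds, both for random samples (Bass & Gröchenig, 2010; Avron et al., 2019; Neuman et al., 2025) and for prescribed ones (Huang & Zhang, 2026). Jiang (2019) set a more demanding goal: zero expected risk from a finite training set. The theorems of that paper concern the limit of infinitely many samples and the speed of approach, so the goal itself is left open. Can a finite random training set ever rule out all wrong bandlimited models? If so, for which targets, and after how many samples?

In one variable, classical extremal theory points to the answer. Duffin & Schaeffer (1937; 1938) compared a bounded bandlimited function with a cosine by counting zeros. Boas & Schaeffer (1957) showed by a variational method that the extremal functions for finite combinations of point values satisfy a differential equation of hyperelliptic type. Such functions go back to Chebyshev and Akhiezer; see Eremenko & Yuditskii (2012). Our Theorems 1 and 5 are adaptations of these ideas. A related phenomenon is that finite Blaschke products, and rational inner functions on the polydisc (Scheinker, 2013), are determined among bounded holomorphic functions by suitable finite sets.

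Our main results concern $K\ge2$, where zeros cannot be counted and we know of no earlier characterization. Theorem 3 classifies the targets that are perfectly learnable under centred Gaussian inputs. No symmetry is assumed, but all of them turn out to be spherically symmetric. Theorem 4 shows that even the plane wave, which two suitable samples determine on a line, is never determined by random samples in the plane. For $K=1$ we add an exact stopping rule and its limit law.

## 2. Problem Formulation

### 2.1 Bandlimited Targets and Models

Fix $B,H>0$. Let $\mathcal B_K$ be the set of continuous functions $g:\mathbb R^K\to[-H,H]$ whose distributional Fourier transform is supported in $\{\|\omega\|\le B\}$. This is the closure, under locally uniform convergence, of the integrable functions with these two bounds. Jiang's error estimates for strictly bandlimited targets use only these bounds.

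By the Paley–Wiener–Schwartz theorem, $\mathcal B_K$ consists of the entire functions that are real on $\mathbb R^K$ and satisfy $|g(x+iy)|\le He^{B\|y\|}$. It is convex, and compact under locally uniform convergence. For $K=1$, the growth condition is equivalent to exponential type at most $B$ together with $|g|\le H$ on $\mathbb R$.

The restriction of $g\in\mathcal B_K$ to a line belongs to $\mathcal B_1$. Conversely, each $G\in\mathcal B_1$ has the *ridge extension* $G(\theta\cdot x)\in\mathcal B_K$ for every unit vector $\theta$. If $G$ is even, then $G(\|x-a\|)\in\mathcal B_K$ as well, because $|\operatorname{Im}\sqrt{z\cdot z}|\le\|\operatorname{Im}z\|$.

We use the Duffin–Schaeffer inequalities (Boas, 1954, Chapters 6 and 11). For $G\in\mathcal B_1$ and real $x,y$,

$$G'(x)^2\le B^2\big(H^2-G(x)^2\big),\qquad |G(x+iy)|\le H\cosh By. \tag{1}$$

### 2.2 The Time of Perfect Learning

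Let $f\in\mathcal B_K$ be the target. Draw $x_1,x_2,\dots$ independently from a distribution $p$, and put $\mathcal D_N=\{(x_j,f(x_j))\}_{j\le N}$. The expected risk of a model $g$ is $R(g)=\mathbf E_p[(g-f)^2]$.

We call $\mathcal D_N$ *perfect* if every $g\in\mathcal B_K$ with zero empirical risk has $R(g)=0$. If $\mathcal D_N$ is not perfect, then it is generated by two targets that differ in $L^2(p)$, and no learning algorithm has zero risk on both. When $p$ has a density, analyticity shows that $\mathcal D_N$ is perfect exactly when $f$ is the only model that fits it. Define

$$N_*=\min\{N:\mathcal D_N\text{ is perfect}\}\in\mathbb N\cup\{\infty\}.$$

The largest risk of a fitting model is upper semicontinuous in the inputs, so $N_*$ is measurable.

## 3. Perfect Learning in One Dimension

### 3.1 Existence

We call a nonconstant $F\in\mathcal B_1$ *finite-gap* if

$$\psi_F=\frac{F'^2}{H^2-F^2}$$

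is a rational function with $\psi_F(\infty)=B^2$. Examples are $H\cos(Bt+c)$ and $H\cos\sqrt{B^2t^2+c^2}$.

**Theorem 1** (existence). *Let $K=1$ and let $p$ have a density. If $f$ is finite-gap, then $N_*<\infty$ almost surely. Otherwise no finite training set is perfect.*

**Proof sketch:** If $f$ is not finite-gap, then either it has unused bandwidth or $H^2-f^2$ has infinitely many nonreal zeros. Either allows a perturbation that preserves the data and both bounds. The converse follows from Theorem 2. Appendix B has the details. ∎

### 3.2 Exact Sample Complexity

Let $f$ be finite-gap. The points where $|f|=H$ divide $\mathbb R$ into bounded open intervals, which we call *cells*. A cell is *odd* if $f$ has opposite signs at its ends, and *even* otherwise.

Remove one zero of $f$ from each odd cell. By Lemma A.2, a finite even number $2d$ of complex zeros remain, counted with multiplicity. We call $d$ the *defect* of $f$. A cosine has defect $0$.

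**Theorem 2** (stopping rule). *Let $f$ be finite-gap with defect $d$, and let $p$ have a density. Suppose that the inputs are distinct and all lie in cells, with $n_I$ of them in cell $I$. Then $\mathcal D_N$ is perfect if and only if*

$$S:=\sum_{I\text{ odd}}\lfloor n_I/2\rfloor+\sum_{I\text{ even}}\lceil n_I/2\rceil>d.$$

**Proof sketch:** The difference between $f$ and a competing model has at most $2d$ zeros beyond those forced by the oscillation of $f$. The samples use up $2S$ of them. If $S\le d$, moving zeros of $f$ onto the samples produces a competitor. Appendix B has the details. ∎

Only finitely many cells are even. For widely spread inputs, learning therefore becomes perfect at the $(d+1)$-st collision of two samples in one cell.

**Corollary 1.** *Fix a finite-gap target with defect $d$, and let $p=\mathcal N(0,\sigma^2)$. As $\sigma\to\infty$,*

$$\frac{\sqrt\pi}{2B\sigma}\,N_*^2\longrightarrow\chi^2_{2d+2}\quad\text{in distribution}.$$

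Covering the bulk of $p$ at the Nyquist spacing takes order $B\sigma$ points. These targets are determined on the whole line by order $\sqrt{B\sigma}$ random ones.

## 4. Conditions in Higher Dimensions

**Theorem 3** (necessary and sufficient condition). *Let $K\ge2$, $f\in\mathcal B_K$ and $\sigma>0$. Consider the input distributions $\mathcal N(0,\Sigma)$ with $0\preceq\Sigma\preceq\sigma^2I$. The following are equivalent.*

1. *For every such $\Sigma$, $N_*<\infty$ almost surely.*
2. *There are $N$ and $\delta>0$ such that $\Pr(N_*\le N)\ge\delta$ for every such $\Sigma$ that is nonsingular.*
3. *$f(x)=F(\|x-a\|)$ for some $a\in\mathbb R^K$ and some even finite-gap function $F$.*

*In that case there are $C,c>0$, depending only on $f$ and $\sigma$, such that for all these $\Sigma$ and all $N$,*

$$\Pr(N_*>N)\le Ce^{-cN}. \tag{2}$$

**Proof sketch:** For a spherical wave, finitely many Taylor coefficients of $f-g$ control all the others, uniformly over models $g$. The normalized errors then lie in a compact set of nonzero functions, which finitely many samples can test.

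Conversely, each of the first two conditions makes $f$ finite-gap on almost every line through the origin. In a plane, this forces $(df)^2/(H^2-f^2)$ to have rational coefficients. The growth of $f$ along the complex lines $x_1-ix_2=\text{const}$ then locates a centre, and $f$ is constant on each circle around it. Appendix C has the details. ∎

**Corollary 2.** *For these targets and inputs, every learner that returns a fitting model in $\mathcal B_K$ has mean expected risk at most $4H^2Ce^{-cN}$. If $f(x)=H\cos(B\|x\|)$ and $p=\mathcal N(0,\sigma^2I)$, then*

$$\Pr\Big(N_*\le\tbinom{K+2}{2}\Big)\to1\qquad\text{as }\sigma\to0.$$

For comparison, the bound stated by Jiang (2019) for general targets has the form $\exp(-cN^{1/K}\log N)$.

Theorem 3 concerns a family of input distributions. Many familiar targets fail under every single density.

**Theorem 4** (impossibility). *Let $p$ have a density on $\mathbb R^K$, and let $f\in\mathcal B_K$. Then $N_*=\infty$ almost surely in each of the following cases.*

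1. *The set $\{|f|=H\}$ is bounded.*
2. *The spectrum of $f$ lies in an ellipsoid $\{\|\omega\|^2+\epsilon(v\cdot\omega)^2\le B^2\}$, where $\epsilon>0$ and $\|v\|=1$.*

**Proof sketch:** A perfect training set has a dual certificate, which is a measure on $\{|f|=H\}$. Multiplying a certificate by $(v\cdot x)^2$ gives another one. Iteration splits it along the hyperplanes orthogonal to $v$. Each hyperplane contains at most one sample, which certifies nothing. Appendix D has the details. ∎

The first case covers every integrable target. The second covers every target that depends on fewer than $K$ linear features, including $H\cos(B\,\theta\cdot x)$ when $K\ge2$.

## 5. Equivalence of Learners and of Targets

Suppose that $p$ has a density. From time $N_*$ on, all learners that return a fitting model in $\mathcal B_K$ return the same function. One of them chooses the fitting model of least bandwidth among those of amplitude at most $H$, and so does not need to know $B$.

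Finite-gap targets are special, but in one dimension no training set can exclude them.

**Theorem 5** (equivalence). *For every $G\in\mathcal B_1$ and every finite $X\subset\mathbb R$, some finite-gap $F$ agrees with $G$ on $X$. If $G$ is even, $F$ can be chosen even.*

**Proof sketch:** Among the models that fit, maximize the real part of the value at the imaginary unit. Appendix E has the details. ∎

By compactness, the perfectly learnable targets are thus dense in $\mathcal B_1$. For $K\ge2$, the targets of Theorem 3 are dense among the spherically symmetric members of $\mathcal B_K$.

## 6. Noisy Labels

With noise, the same targets are learned at the rate of a finite-dimensional model.

**Theorem 6** (noise). *Let $f$ be finite-gap if $K=1$, or as in Theorem 3 if $K\ge2$. Let $p=\mathcal N(0,\Sigma)$ and $y_j=f(x_j)+\varepsilon_j$, where the $\varepsilon_j$ are i.i.d., centred, of finite variance and independent of the inputs. Every least-squares fit $\hat f$ over the whole of $\mathcal B_K$ satisfies $R(\hat f)=O_P(1/N)$.*

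**Proof sketch:** Apply the basic inequality of least squares to the compact set of normalized errors. Appendix E has the details. ∎

## 7. Final Remarks

Perfect learning from a finite random training set does occur. It requires a target that exhausts both its amplitude and its bandwidth, and under the conditions of Theorem 3 it forces spherical symmetry.

Two questions remain open. For a single fixed nonsingular Gaussian with $K\ge2$, we have not proved that spherical waves are the only perfectly learnable targets, although Theorem 4 excludes large classes of others. We also do not know the analogue of Corollary 1 for $K\ge2$.

# Appendix

We rescale so that $B=H=1$. Zeros are counted with multiplicity.

## A. Preliminary Lemmas

**Lemma A.1.** *Let $u$ be nonconstant and holomorphic for large $|z|$. Suppose that $u'^2=\psi\,(1-u^2)$, where $\psi$ is rational and $\psi\sim Az^k$ at infinity, $A\neq0$.*

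(a) *Along a segment avoiding the poles of $\psi$, the function $\operatorname{arsinh}|u|$ changes by at most $\int|\psi|^{1/2}|dz|$.*

(b) *On a simply connected domain without zeros or poles of $\psi$, and for either branch of $\sqrt\psi$, we have $u=\cos\phi$ with $\phi'=\sqrt\psi$.*

(c) *If $k\le-2$, then $u$ has polynomial growth. If $k\ge-1$, then $\log|u|\ge c|z|^{1+k/2}$ far out on some ray, with $c>0$.*

*Proof.* Part (a) follows from $|u'|^2\le|\psi|(1+|u|^2)$.

For (b), the two functions $u\mp iu'/\sqrt\psi$ have product $1$, so they equal $e^{\pm i\phi}$ with $\phi$ holomorphic. Then $u=\cos\phi$ and $\sin\phi=-u'/\sqrt\psi$. Differentiating the first identity gives $\phi'=\sqrt\psi$.

The first claim of (c) follows from (a). For the second, apply (b) in a slit neighbourhood of infinity. There $\phi\sim A'z^{1+k/2}$ along rays, with $A'\ne0$. Choose a ray on which this term is not real, and use $|u|\ge\sinh|\operatorname{Im}\phi|$. ∎

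The next lemma extends the zero count of Duffin and Schaeffer.

**Lemma A.2.** *Let $F$ be finite-gap. Let $L\ge1$ bound the degree of $\psi_F$ and the moduli of its zeros and poles. The following hold, with $k_0$ and all constants in estimates depending only on $L$.*

(a) *For large $|z|$ we have $F=\cos\phi$, where $\phi=z+c+O(1/z)$ is holomorphic and real on $\mathbb R$, and $c\in[0,2\pi)$.*

(b) *For $|k|\ge k_0$, define $a_k$ by $\phi(a_k)=k\pi$. Call the cells outside $[a_{-k_0},a_{k_0}]$ outer. For $G\in\mathcal B_1$ and $0\le\tau<1$, the function $F-\tau G$ has a zero in each outer cell. After one is removed from each, exactly $2k_0$ complex zeros remain.*

(c) *With $D=2k_0$, the Taylor coefficients $h_j$ of $F-G$ at $0$ satisfy*

$$|h_j|\le\frac{C^{j+1}}{j!}\max_{i\le D}|h_i|. \tag{3}$$

*For $F=\cos$, one may take $D=2$.*

*Proof.* (a) By (1), $\psi_F\le1$ on $\mathbb R$, so its expansion at infinity has no $1/z$ term. Thus $\sqrt{\psi_F}=1+O(z^{-2})$ on $|z|\ge2L$, and it has a single-valued primitive there. Apply Lemma A.1(b) and continue analytically. The constant $c$ is real because $F$ is real on $\mathbb R$.

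(b) Choose $k_0$ so that $\phi$ is increasing on the two outer half-lines and $|a_k|\ge|k|$ for $|k|\ge k_0$. The outer cells are then the intervals between consecutive $a_k$, and $a_k=k\pi-c+O(1/k)$. Since $F-\tau G$ has sign $(-1)^k$ at $a_k$, it vanishes in each outer cell.

Consider the rectangle with vertical sides through $a_{\pm k}$ and horizontal sides at heights $\pm k$. On its boundary, with $y=\operatorname{Im}z$ and $k\to\infty$,

$$|\cos(z+c)|=(1+o(1))\cosh y,\qquad |F-\tau G-\cos(z+c)|\le(\tau+o(1))\cosh y.$$

The second estimate uses (1). By Rouché's theorem, $F-\tau G$ has exactly $2k$ zeros inside, for all large $k$. The rectangle contains $2(k-k_0)$ outer cells, which proves (b).

(c) Label the removed zeros $\lambda_{\pm k}=\pm k\pi+O(1)$, where $k\ge k_0$ and $|\lambda_{\pm k}|\ge k$. A real entire function of exponential type that is bounded on $\mathbb R$ equals $Az^m\lim_{r\to\infty}\prod_{0<|\lambda|<r}(1-z/\lambda)$, the product being over its zeros (Levin, 1996, Lecture 17). Hence

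$$F-\tau G=PV,\qquad \deg P\le D,\qquad V(z)=\prod_{k\ge k_0}\Big(1-\frac z{\lambda_k}\Big)\Big(1-\frac z{\lambda_{-k}}\Big).$$

The $k$-th factor has modulus at most $1+C(1+|z|)^2/k^2$, so $|V(z)|\le e^{C'(1+|z|)}$. Since $V(0)=1$, the first $D+1$ Taylor coefficients of $1/V$ are bounded. The coefficients of $P$ are therefore bounded by a constant times the largest of the first $D+1$ coefficients of $F-\tau G$. Cauchy's estimates give (3) for $F-\tau G$, and we let $\tau\to1$. For $F=\cos$, the argument works with $k_0=1$. ∎

The number of odd cells in $[a_{-k_0},a_{k_0}]$ is even, since $F$ has the same value at both ends. Also, $F-\tau G$ has the sign of $F$ wherever $|F|=1$. Part (b) therefore shows that the defect $d$ is well defined, and that

$$F-\tau G\text{ has exactly }2d\text{ zeros besides one in each odd cell.} \tag{4}$$

The following variation is in the manner of Boas & Schaeffer (1957).

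**Lemma A.3.** *Suppose that $F\in\mathcal B_1$ is not finite-gap, and let $t_1,\dots,t_N\in\mathbb R$.*

(a) *Some $G\in\mathcal B_1$ agrees with $F$ at every $t_j$ and has $\operatorname{Re}G(i)>\operatorname{Re}F(i)$.*

(b) *If the $t_j$ are distinct and $|F(t_j)|<1$ for all $j$, then $F$ maximizes no nonzero functional $G\mapsto\sum c_jG(t_j)$ over $\mathcal B_1$.*

*Proof.* We first show that either $F$ has type less than $1$, or $1-F^2$ has infinitely many nonreal zeros. Suppose that neither holds. Then

$$\psi_F=-\frac{F'}{F-1}\cdot\frac{F'}{F+1}$$

has finitely many poles, because (1) excludes real ones. Nevanlinna's lemma on the logarithmic derivative says that $m(r,h'/h)=O(\log r)$ for $h$ of finite order (Hayman, 1964). Thus $T(r,\psi_F)=O(\log r)$, and $\psi_F$ is rational. By (1), $0\le\psi_F(\infty)\le1$. By Lemma A.1(a), the type of $F$ is at most $\psi_F(\infty)^{1/2}$. So $\psi_F(\infty)=1$ and $F$ is finite-gap, a contradiction.

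Put $n=N+1$. We construct a function $W=(s-F)U\not\equiv0$, with $s\in\{1,-1\}$, that is entire of type at most $1$, where $U>0$ and $U(t)=O(t^{-2n})$ on $\mathbb R$.

- If $F$ has type less than $1$, choose $s$ with $F\not\equiv s$. Take $U=\operatorname{sinc}^{2n}(\delta t)+\operatorname{sinc}^{2n}(\delta t-1)$ with $\delta>0$ small, where $\operatorname{sinc}t=\sin t/t$.
- Otherwise choose $s$ so that $s-F$ has distinct zeros $z_1,\dots,z_n$ in the upper half-plane. Take $1/U=\prod_j(t-z_j)(t-\bar z_j)$.

After dividing by a power of $1+t^2$, we may assume that $W(i)\ne0$.

Let $P$ be a real polynomial of degree at most $2n$ such that $\{P<0\}$ has compact closure inside $\{|F|<1\}$. Then $F+\epsilon PW\in\mathcal B_1$ for small $\epsilon>0$. Indeed, it lies between $F$ and $s$ where $P\ge0$, and elsewhere $|F|$ is bounded away from $1$.

For (a), take $P=(\alpha t+\beta)^2\prod_j(t-t_j)^2$, with real $\alpha,\beta$ chosen so that $P(i)W(i)>0$.

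For (b), suppose that $c_1\ne0$. Take $P=((t-t_1)^2\pm\delta^2)\prod_{j\ge2}(t-t_j)^2$ with $\delta$ small. Since $W(t_1)\ne0$, one of the two signs increases the functional. ∎

**Lemma A.4.** *If $f$ is the only member of $\mathcal B_K$ with its values at $x_1,\dots,x_N$, then $f$ maximizes $g\mapsto\sum c_jg(x_j)$ over $\mathcal B_K$ for some unit vector $c$.*

*Proof.* Otherwise $(f(x_j))_j$ is an interior point of the convex set of attainable label vectors. Some $g\in\mathcal B_K$ then takes the values $(1+\delta)f(x_j)$ with $\delta>0$. The function $g/(1+\delta)$ fits the data and has amplitude less than $1$. The span of $\mathcal B_K$ is infinite-dimensional, so it contains a nonzero function vanishing at every $x_j$. Adding a small multiple of it gives a second fitting model. ∎

## B. Proofs of Theorem 1 (existence) and Theorem 2 (stopping rule)

*Proof of Theorem 2.* Suppose that $g\ne f$ fits the data. Around each sample take a small disc whose real diameter lies in the cell of that sample, with all discs disjoint. By Hurwitz's theorem, each disc contains a zero of $f-\tau g$ when $\tau$ is close to $1$.

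The union of a cell $I$ and its discs thus contains at least $n_I$ zeros. Their number has the parity of $I$, because nonreal zeros come in conjugate pairs and $f-\tau g$ has the sign of $f$ at the ends of $I$. So there are at least $1+2\lfloor n_I/2\rfloor$ zeros for an odd cell, and at least $2\lceil n_I/2\rceil$ for an even one. By (4), $S\le d$.

Conversely, let $S\le d$. Designate one zero of $f$ in each odd cell, and define three monic real polynomials.

- $P_0$ has the $2d$ undesignated zeros of $f$. An even number of them lie in each cell.
- $P_1$ has the designated zeros of those odd cells that contain samples.
- $P_2$ has the samples as zeros. In each occupied cell, one sample is repeated if this is needed to match the parity of the cell.

Then $\deg P_2=\deg P_1+2S$, so

$$U=\frac{P_2\,(1+t^2)^{d-S}}{P_0P_1}$$

tends to $1$ at infinity. Its zeros and poles in each cell are even in total number, so $U>0$ on $\{|f|=1\}$. The function $fU$ is entire, nonzero, bounded on $\mathbb R$ and of type $1$, and it vanishes at the samples.

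Outside some compact subset of $\{|f|<1\}$ we have $0<U\le C$. Hence $f(1-\epsilon U)\in\mathcal B_1$ for small $\epsilon>0$, and it is a second fitting model. ∎

*Proof of Theorem 1.* If $f$ is finite-gap, the inputs are almost surely distinct and lie in cells, and some cell eventually receives $2d+2$ of them. Theorem 2 applies. If $f$ is not finite-gap, use Lemma A.3(a). ∎

*Proof of Corollary 1.* Let $p_I$ be the probability of cell $I$. The cell lengths tend to $\pi$ at infinity, so $\max p_I=O(1/\sigma)$ and

$$q:=\sum_Ip_I^2\sim\pi\int p^2=\frac{\sqrt\pi}{2\sigma}.$$

Let $N^2q\to t$. The expected number of samples in even cells is $O(N/\sigma)\to0$. The expected number of triples sharing a cell is $O(N^3/\sigma^2)\to0$. So, with probability tending to one, $S$ is the number of pairs sharing a cell.

That number has mean $\binom N2q\to t/2$. By the Chen–Stein bound (Arratia et al., 1989), its distance in total variation from the Poisson law with the same mean is $O\big(N^3(q^2+\sum p_I^3)\big)\to0$. Therefore

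$$\Pr(N_*\le N)\to\Pr\big(\mathrm{Poisson}(t/2)\ge d+1\big)=\Pr(\chi^2_{2d+2}\le t).\qquad∎$$

## C. Proof of Theorem 3 (necessary and sufficient condition)

### C.1 Spherical waves are learned

Assume condition 3. We prove (2), which implies conditions 1 and 2.

On a line $t\theta$ through the origin, $r^2:=\|t\theta-a\|^2=(t-t_0)^2+b^2$ with $t_0^2+b^2=\|a\|^2$. The function $\psi$ associated with the restriction of $f$ is

$$\psi_F(r)\,\frac{(t-t_0)^2}{r^2}. \tag{5}$$

Since $\psi_F$ is even, (5) is rational in $t$ and tends to $1$. Its degree, zeros and poles are bounded uniformly in $\theta$. So (3) holds on all these lines with the same $C$ and $D$.

Write $x=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. For $g\in\mathcal B_K$, expand

$$u(\xi)=(f-g)(\Sigma^{1/2}\xi)=\sum_ju_j(\xi)$$

into homogeneous polynomials. Let $\|u_j\|$ be the maximum of $|u_j|$ on the unit sphere. For a unit vector $\xi$, write $\Sigma^{1/2}\xi=\varrho\theta$ with $0\le\varrho\le\sigma$. For $j>D$, (3) gives

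$$|u_j(\xi)|\le\frac{C^{j+1}}{j!}\max_{i\le D}\varrho^{\,j-i}|u_i(\xi)|\le\frac{C_1^{j+1}}{j!}\max_{i\le D}\|u_i\|. \tag{6}$$

Thus $u$ is a nonnegative multiple of a member of

$$\mathcal C=\Big\{\sum_ju_j:\ \max_{i\le D}\|u_i\|=1,\quad \|u_j\|\le C_1^{j+1}/j!\ \text{ for }j>D\Big\}.$$

This set does not depend on $\Sigma$. It is compact under locally uniform convergence on $\mathbb R^K$, and it does not contain $0$.

Each member of $\mathcal C$ has a neighbourhood whose members are all zero-free on a common open ball. By compactness, there are balls $V_1,\dots,V_M$ such that every member of $\mathcal C$ is zero-free on one of them. Once each ball contains some $\xi_j$, every fitting model has $u\equiv0$, and hence zero risk. This proves (2).

The first claim of Corollary 2 follows at once. For the second, we have $D=2$ and $\varrho=\sigma$. By (6), the normalized $u$ differs from its Taylor polynomial of degree two by $O(\sigma)$ on bounded sets, uniformly in $g$. Almost surely, evaluation at $\binom{K+2}2$ Gaussian points is injective on polynomials of degree at most two. For such points and all small $\sigma$, no normalized $u$ vanishes at all of them.

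### C.2 Reduction to lines

We show that each of conditions 1 and 2 makes $f$ finite-gap on almost every line through the origin.

Under condition 1, take $\Sigma=\sigma^2\theta\theta^{\mathsf T}$. If $f(t\theta)$ were not finite-gap, Lemma A.3(a) and ridge extension would give a fitting model of positive risk for every $N$.

Under condition 2, $f$ is nonconstant, again by Lemma A.3(a) and ridge extension. So $f(t\theta)$ is nonconstant for almost every $\theta$. Fix such a $\theta$, and put

$$x_j^{(n)}=t_j\theta+y_j/n\qquad(1\le j\le N),$$

where the $t_j\sim\mathcal N(0,\sigma^2)$ and the $y_j\sim\mathcal N(0,\sigma^2(I-\theta\theta^{\mathsf T}))$ are independent. With probability at least $\delta$, these inputs give a perfect training set for infinitely many $n$. Almost surely the $t_j$ are distinct and $|f(t_j\theta)|<1$. Fix an outcome with all these properties.

Lemma A.4 gives unit vectors $c^{(n)}$. For any limit point $c$ of these, $f$ maximizes $\sum c_jg(t_j\theta)$ over $\mathcal B_K$. By ridge extension and Lemma A.3(b), $f(t\theta)$ is finite-gap.

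### C.3 Rigidity in the plane

Let $f\in\mathcal B_2$ be finite-gap on almost every line through the origin. We prove that $f$ is radial about some point. Here $x_1,x_2$ denote coordinates.

We repeatedly use the following fact. A nonzero rational function of $(z,w)$ is asymptotic to $A(w)z^k$ as $z\to\infty$, with $A$ rational and $k$ fixed, locally uniformly for $w$ outside a finite set.

*Step 1: the form $(df)^2/(1-f^2)$ has rational coefficients.* Fix a real unit vector $v$, and put $\Psi=(\partial_vf)^2/(1-f^2)$. By (1), $0\le\Psi\le1$ on $\mathbb R^2$ wherever it is defined, and $\partial_vf\in\mathcal B_2$.

Restrict $\Psi$ to the complexification of a line on which $f$ is finite-gap. Far out on that line, $1-f^2=\sin^2\phi$ by Lemma A.2(a). Its zeros there are real, since $\phi$ is injective near infinity and real on $\mathbb R$. Hence $\Psi$ has finitely many poles on the line.

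On the boundaries of the rectangles $|\operatorname{Re}z+c|\le(k+\frac12)\pi$, $|\operatorname{Im}z|\le k$, with $k$ large, we have $|\sin\phi|\ge e^{|\operatorname{Im}z|}/3$ and $|\partial_vf|\le e^{|\operatorname{Im}z|}$. So $\Psi$ is bounded on these contours, and is therefore rational on the line.

For some $m$, its degree is at most $m$ on infinitely many lines $x_2=sx_1$. Consider the $2m+2$ power series in $t$

$$t^j(\partial_vf)^2(t,st),\qquad t^j(1-f^2)(t,st),\qquad 0\le j\le m.$$

Their coefficients are polynomials in $s$, and they are linearly dependent for infinitely many $s$. All maximal minors of their coefficient matrix therefore vanish identically, so the series are dependent over $\mathbb R(s)$. Thus $\Psi$ is rational in $(t,s)$, and hence in $x$. Polarization in $v$ completes the step.

*Step 2: zero type on isotropic lines.* Write $f(x)=\Phi(x_1+ix_2,\,x_1-ix_2)$, where $\Phi(\zeta,\eta)=\sum c_{jk}\zeta^j\eta^k$ is entire and $c_{kj}=\overline{c_{jk}}$. Put

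$$u(t,w)=\Phi(tw,t/w),\qquad \psi(t,w)=\frac{(\partial_tu)^2}{1-u^2}.$$

By Step 1, $\psi$ is rational. For almost every $w$ on the unit circle, it tends to $1$ as $t\to\infty$. It therefore does so locally uniformly for all complex $w$ outside a finite set.

By Lemma A.1(a), $\log|u|\le(1+o(1))|t|$ uniformly on every circle $|w|=\varrho$ that avoids this set. For fixed $|t|$, the points $(tw,t/w)$ fill the torus $|\zeta|=|t|\varrho$, $|\eta|=|t|/\varrho$. The maximum principle on the bidisc gives, for each fixed $\eta$,

$$\log|\Phi(\zeta,\eta)|\le(1+o(1))\,|\zeta|/\varrho.$$

Since $\varrho$ can be arbitrarily large, $\Phi(\cdot,\eta)$ has exponential type zero.

*Step 3: locating the centre.* The rational function $\Phi_\zeta^2/(1-\Phi^2)$ is nonzero, because $f$ is real and nonconstant. By Step 2 and Lemma A.1(c), it is $O(1/\zeta)$ for generic $\eta$. Hence

$$A(\eta)=\lim_{\zeta\to\infty}\frac{\zeta\,\Phi_\zeta^2}{1-\Phi^2}$$

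is a rational function, possibly identically zero. Let $\Gamma$ be any circle that avoids a certain finite set. Lemma A.1(a) and the maximum principle give

$$\log|\Phi(\zeta,\eta)|\le\big(2\max_\Gamma|A|^{1/2}+o(1)\big)|\zeta|^{1/2}, \tag{7}$$

uniformly for $\eta$ on and inside $\Gamma$.

We claim that $A$ vanishes somewhere in $\mathbb C$. Otherwise $A$ is the reciprocal of a polynomial, and is bounded near infinity. By (7), there is then a constant $C$ such that, for every $R$,

$$|\Phi(\zeta,\eta)|\le C_R\,e^{C|\zeta|^{1/2}}\qquad(|\eta|\le R).$$

Take $R\ge e^C$ and $j\ge\max(k,R)$, and put $n=j+k$. Cauchy's estimate on $|\zeta|=j^2$, $|\eta|=R$ yields

$$|c_{jk}|\le C_R\,e^{Cj}j^{-2j}R^{-k}\le C_R\,j^{-n}(e^C/R)^j\le C_R\Big(\frac{2\sqrt{e^C/R}}{n}\Big)^{n}.$$

By symmetry, the last bound holds for all $j,k$ with $n\ge2R$. Since $R$ is arbitrary, $f$ has type zero on every line through the origin. This contradicts Lemma A.2(a) and proves the claim.

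A real translation of $x$ can shift $\eta$ by any complex number. We move a zero of $A$ to $\eta=0$, and redefine $\Phi$, $u$ and $\psi$ relative to the new origin. The conclusion of Step 1 is unaffected. Applying (7) to small circles around $0$, we obtain, for each fixed $t>0$,

$$\log^+|u(t,w)|=o(|w|^{1/2})\qquad(w\to\infty). \tag{8}$$

*Step 4: finitely many angular frequencies.* By Step 1, for all but finitely many $t>0$, either $u(t,\cdot)$ is constant or $(\partial_wu)^2/(1-u^2)$ is rational in $w$. By (8) and Lemma A.1(c), $u(t,\cdot)$ has polynomial growth at infinity. Since $u(t,1/\bar w)=\overline{u(t,w)}$, it is a Laurent polynomial in $w$.

Write $u(t,w)=\sum_mf_m(t)w^m$, where

$$f_m(t)=\frac1{2\pi}\int_0^{2\pi}f(t\cos\alpha,t\sin\alpha)\,e^{-im\alpha}\,d\alpha.$$

Each $f_m$ is entire of exponential type and bounded on $\mathbb R$, and $f_m(0)=0$ for $m\ne0$. One bound on the degree in $w$ holds for uncountably many $t$. Hence there is a least $M\ge0$ such that $f_m\equiv0$ for $|m|>M$.

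*Step 5: only the frequency zero.* Suppose that $M\ge1$. Then $f_M\not\equiv0$, because $f_{-M}=\overline{f_M}$ on $\mathbb R$. For generic $t$,

$$\lim_{w\to\infty}\psi(t,w)=-\big(f_M'(t)/f_M(t)\big)^2.$$

The left side is rational in $t$, so $f_M$ has finitely many zeros. By Hadamard's theorem, $f_M=P(t)e^{\lambda t}$ with $P$ a polynomial. Boundedness on $\mathbb R$ forces $P$ to be constant, which contradicts $f_M(0)=0$. Therefore $M=0$, and $f$ is radial about the new origin.

### C.4 Rigidity in any dimension

Let $K\ge3$. Choose a line $\ell$ through the origin on which $f$ is finite-gap, and use coordinates $(t,x')\in\ell\times\ell^\perp$. By Fubini's theorem, Section C.3 applies to the plane spanned by $\ell$ and $v$, for almost every unit vector $v\in\ell^\perp$. On that plane, $f$ is radial about a point $(t_v,b_vv)$.

The number $t_v$ is a centre of symmetry of $f|_\ell$, and hence one of its countably many critical points. So $t_v$ has a common value $t_0$ on a set of $v$ that is not null. Write $f(t,0)=E((t-t_0)^2)$ with $E$ entire and nonconstant. For these $v$,

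$$f(t,\varrho v)=E\big((t-t_0)^2+\varrho^2-2b_v\varrho\big).$$

Differentiating at $\varrho=0$ shows that $b_v=b\cdot v$ for a fixed vector $b\in\ell^\perp$. Thus

$$f(t,x')=E\big((t-t_0)^2+\|x'-b\|^2-\|b\|^2\big)$$

on a set that is not null, and by analyticity everywhere.

For every $K\ge2$ we now have $f=F(\|x-a\|)$ with $F\in\mathcal B_1$ even. On some line, the function (5) is rational and tends to $1$. So the meromorphic function $\psi_F$ tends to $1$ at complex infinity, and is rational. This is condition 3. ∎

## D. Proof of Theorem 4 (impossibility)

Constant targets are covered by Lemma A.3(a) and ridge extension. Otherwise $Z=\{|f|=1\}$ is a null set. Put $s(x)=v\cdot x$, with any unit vector $v$ in case 1. Almost surely the inputs avoid $Z$ and have distinct values of $s$.

Suppose that $\mathcal D_N$ is perfect. By Lemma A.4, $f$ maximizes some $T=\sum c_j\delta_{x_j}\ne0$ over $\mathcal B_K$.

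Fix a Schwartz function $\chi\in\mathcal B_K$ with $\chi(0)=1$. Every $g\in\mathcal B_K$ is the bounded pointwise limit of $g((1-2\delta)x)\chi(\delta x)$ as $\delta\to0$. These are Schwartz functions with spectrum in the open unit ball. Consequently, a finite measure annihilates $\mathcal B_K$ if and only if its Fourier transform vanishes on the open unit ball.

On the real Schwartz functions with spectrum in that ball, $T$ has norm at most $T(f)$ with respect to the supremum norm. The Hahn–Banach and Riesz theorems give a measure $\mu$ with $\|\mu\|\le T(f)$ that agrees with $T$ on these functions, and hence on $\mathcal B_K$. Then

$$T(f)=\int f\,d\mu\le\|\mu\|\le T(f),$$

so $\mu=f\rho$ for a finite positive measure $\rho$ on $Z$. Call a pair $(\rho,T)$ a *certificate* if $\rho$ is a finite positive measure on $Z$, $T$ is supported on the inputs, and $f\rho-T$ annihilates $\mathcal B_K$.

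We claim that $s$ is bounded on the support of $\rho$. This is clear in case 1. In case 2, for small $\eta>0$, set

$$g_\eta(x)=f(\lambda x)\cos(\eta s(x)),\qquad \lambda=\sqrt{1-(1+1/\epsilon)\eta^2}.$$

For $\omega$ in the spectrum of $f$,

$$\|\lambda\omega\pm\eta v\|^2\le\lambda^2\big(\|\omega\|^2+\epsilon(v\cdot\omega)^2\big)+(1+1/\epsilon)\eta^2\le1,$$

so $g_\eta\in\mathcal B_K$. Every certificate therefore satisfies

$$\int(1-|\cos\eta s|)\,d\rho\le\int(1-fg_\eta)\,d\rho=T(f-g_\eta)=O(\eta^2).$$

Fatou's lemma gives $\int s^2d\rho<\infty$. Multiplication by $s^2$ differentiates the Fourier transform twice, so $(s^2\rho,s^2T)$ is again a certificate. By induction, so is $(s^{2k}\rho,s^{2k}T)$ for every $k$. Testing it against $f$ gives

$$\int s^{2k}d\rho=T(s^{2k}f)\le\|T\|\max_j|s(x_j)|^{2k}.$$

Letting $k\to\infty$ proves the claim.

It follows that $P(s)(f\rho-T)$ annihilates $\mathcal B_K$ for every polynomial $P$. On a bounded interval, the indicator of a point is a bounded pointwise limit of polynomials. Let $\rho_j$ be the restriction of $\rho$ to the hyperplane $\{s=s(x_j)\}$. We obtain

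$$c_j\,g(x_j)=\int fg\,d\rho_j\qquad(g\in\mathcal B_K).$$

Taking $g=1$ and then $g=f$ gives $|c_j|\le\|\rho_j\|=c_jf(x_j)$. Since $|f(x_j)|<1$, every $c_j$ is zero. This contradicts $T\ne0$. ∎

## E. Proofs of Theorem 5 (equivalence) and Theorem 6 (noise)

*Proof of Theorem 5.* The members of $\mathcal B_1$ that agree with $G$ on $X$ form a nonempty compact set. Let $F$ maximize $\operatorname{Re}F(i)$ on it. By Lemma A.3(a), $F$ is finite-gap.

If $G$ is even, first replace $X$ by $X\cup(-X)$. The even part of a maximizer is then again a maximizer, and so it is finite-gap. ∎

*Proof of Theorem 6.* Section C.1 applies also when $K=1$, directly from (3). It gives $(f-\hat f)(\Sigma^{1/2}\xi)=\alpha u(\xi)$ with $\alpha\ge0$ and $u\in\mathcal C$. Comparing the training errors of $\hat f$ and $f$ yields

$$\alpha\cdot\frac1N\sum_ju(\xi_j)^2\le\frac2N\Big|\sum_j\varepsilon_ju(\xi_j)\Big|.$$

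The compact set $\mathcal C$ has the envelope $Ce^{C\|\xi\|}$. By the uniform law of large numbers, the average on the left converges to $\mathbf Eu^2$ uniformly on $\mathcal C$. This limit is bounded above and away from zero.

For the right side, let $n_k=\binom{K+k-1}{k}$ be the dimension of the homogeneous polynomials of degree $k$. Expand each $u_k$ in a basis of that space that is orthonormal for the Gaussian measure, and apply the Cauchy–Schwarz inequality. This gives

$$\mathbf E\sup_{u\in\mathcal C}\Big|\sum_j\varepsilon_ju(\xi_j)\Big|\le\sqrt{N\,\mathbf E\varepsilon_1^2}\ \sum_k\sqrt{n_k}\,\frac{C^{k+1}}{k!}\,\big(\mathbf E\|\xi\|^{2k}\big)^{1/2}.$$

The series converges because $\mathbf E\|\xi\|^{2k}\le(K+2k)^k$. Hence $\alpha=O_P(N^{-1/2})$, and $R(\hat f)=\alpha^2\,\mathbf Eu^2=O_P(1/N)$. ∎
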